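# A sharp local settling time for passivity-based controllers that preserve the mechanical structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how soon the closed-loop energy of an underactuated mechanical system can be removed, near an equilibrium, by a passivity-based controller that preserves the mechanical structure. Smooth energy shaping, gyroscopic forces and dynamic damping injection of any finite order are allowed. We assume that the linearized plant is controllable and that some controller of the class yields positive definite damping. The answer is a time $T_\star$ determined by the oriented areas of the closed motions of the linearized plant. At any later time, the remaining fraction of energy can be made arbitrarily small. At any earlier time, its worst case has a positive lower bound common to the whole class. Static controllers reach arbitrarily high convergence rates exactly when $T_\star=0$. For generic plants, this happens exactly when more than half of the coordinates are actuated. If fewer than half are actuated, $T_\star$ generically stays away from zero as the viscous friction is scaled to zero. We also compute $T_\star$ for a class of systems with two degrees of freedom.

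## I. Introduction

Passivity-based control (PBC) stabilizes a mechanical system by reshaping its energy and then removing that energy through damping [2], [3]. In the usual designs, the closed loop is again a mechanical system. Each gain can then be read as an inertia, a stiffness, a damping coefficient or a gyroscopic coupling.

Several works use this interpretation for tuning. Chan-Zheng, Borja and Scherpen [1], building on [4], [5], bound the convergence rate, overshoot and stability margin in terms of the closed-loop parameters, and examine the local effect of gyroscopic forces. Kotyczka [6] selects the parameters by prescribing the linearization, while Dirksz and Scherpen [7] tune a dynamic extension. These rules do not say which specifications can be met at all. For instance, in the underactuated experiment of [1], the gyroscopic gain is limited by the need to keep the damping positive definite. A designer who meets such a barrier cannot tell whether it comes from the chosen control law or from the method itself.

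Friction in the unactuated coordinates is known to obstruct stabilization by energy shaping. Gómez-Estern and van der Schaft [8] express this through their dissipation condition, and Woolsey et al. [9] treat the Lagrangian setting. Delgado Londoño [10] avoids the obstruction by giving up the mechanical form of the energy; see [11] for a recent overview. These results concern the existence of a design. To our knowledge, the best transient available when designs exist has not been determined.

We solve this problem for the local decay of the closed-loop energy, for plants with controllable linearization. The contributions are the following.

1. We define a time $T_\star$ from the open-loop data. It is finite exactly when a design with positive definite damping exists. In that case, it is the sharp settling threshold over all energy shapings, gyroscopic terms and dynamic damping injections (Theorems 1 and 2).
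2. We show that static controllers with positive definite damping, the class tuned in [1], reach arbitrarily high rates if and only if $T_\star=0$. We express this condition by linear matrix inequalities (Theorem 3).
3. We prove that, generically, $T_\star=0$ if and only if more than half of the coordinates are actuated. With fewer than half, the limitation generically persists as the friction is scaled to zero (Theorem 4).
4. We obtain $T_\star$ in closed form for a class of systems with two degrees of freedom (Theorem 5).

The proofs borrow the Gramian viewpoint of covariance control [12], the matrix inequality form of linear PBC [13], quadratic differential forms [14], the compactness argument of conjugate point theory [15], Laguerre approximation of delays [16], and extensions of dissipative operators [17].

Section II sets up the problem, and Section III establishes the threshold. Section IV treats static controllers, and Section V the number of actuators. Sections VI and VII contain examples and conclusions.

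**Notation:** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the norm of $L^2(0,\infty)$, and $H^d$ for the Sobolev spaces. Moreover, $|\xi|_P^2:=\xi^*P\xi$, $\langle P,Q\rangle:=\operatorname{tr}P^\top Q$ and $\partial:=d/dt$. Tuples of vectors are stacked as columns.

**Caveat:** All results are local, the inputs are unconstrained, and the plant and controller data are $C^\infty$.

## II. Preliminaries and problem formulation

### A. Description of the plant

Consider

$$\dot q=\nabla_pH,\qquad \dot p=-\nabla_qH-D(q,p)\nabla_pH+Gu,\tag{1}$$

where $q,p\in\mathbb R^n$, $H=\frac12p^\top M^{-1}(q)p+U(q)$, $M\succ0$ and $D\succeq0$. There are $m$ inputs, with $1\le m<n$. Put $\ell:=n-m$, $G:=[0\ \ I_m]^\top$ and $G^\perp:=[I_\ell\ \ 0]$. The desired equilibrium is the origin, and $G^\perp\nabla U(0)=0$.

Let $\dot x=Ax+Bu$ be the linearization in the state $x=(q,\dot q)$, with $u$ measured from its equilibrium value. Eliminating $u$ leaves

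$$R_2\ddot q+R_1\dot q+R_0q=0,\tag{2}$$

where $R_2:=G^\perp M(0)$, $R_1:=G^\perp D(0,0)$ and $R_0:=G^\perp\nabla^2U(0)$. The space $\mathcal Z:=\ker B^\top$ consists of the vectors $(\xi_q,R_2^\top w)$, and

$$A^\top(\xi_q,R_2^\top w)=(-R_0^\top w,\ \xi_q-R_1^\top w).\tag{3}$$

**Assumption 1.** The pair $(A,B)$ is controllable.

### B. The target dynamics

A controller has a state $x_c\in\mathbb R^r$. We call $r$ its *order*, and call the controller *static* if $r=0$. The closed loop must have the form

$$\begin{aligned}
\dot q&=M^{-1}M_d\nabla_pH_d,\\
\begin{bmatrix}\dot p\\ \dot x_c\end{bmatrix}&=-\begin{bmatrix}M_dM^{-1}\nabla_qH_d\\0\end{bmatrix}+(J_2-D_d)\begin{bmatrix}\nabla_pH_d\\x_c\end{bmatrix},\\
H_d&=\tfrac12p^\top M_d^{-1}(q)p+U_d(q)+\tfrac12|x_c|^2.
\end{aligned}\tag{4}$$

Here $M_d\succ0$, and the matrices $J_2=-J_2^\top$ and $D_d\succeq0$ may depend on the whole state. For $r=0$, these are the target dynamics of [1].

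**Definition 1.** A controller is *admissible* if it produces (4) near the origin, with $U_d(0)=0$, $\nabla U_d(0)=0$, $\nabla^2U_d(0)\succ0$ and a Hurwitz linearization. It is *strict* if, in addition, $D_d\succ0$ at the origin.

**Assumption 2.** A strict controller exists.

Assumption 2 follows from the standing assumptions of [1]. It holds, for example, when $D(0,0)\succ0$ and $\nabla^2U(0)\succ0$.

### C. Performance indices

The *rate* $\alpha$ of an admissible controller is the distance from the closed-loop poles to the imaginary axis. Its *residual energy* is

$$\eta(T):=\limsup_{\text{initial state}\to0}\frac{H_d|_{t=T}}{H_d|_{t=0}}.$$

We also use an index that ignores the energy stored in $x_c$. Let $\frac12x^\top\Pi^{-1}x$ be the quadratic part of $H_d$ at $x_c=0$. For the linearized closed loop, define

$$\theta(T):=\max\Big\{\int_T^\infty|x|_{\Pi^{-1}}^2dt\ :\ |x(0)|_{\Pi^{-1}}=1,\ x_c(0)=0\Big\}.$$

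### D. Loops and their areas

A *motion* is a smooth solution of (2) on $[0,\infty)$ that lies in $L^2$ together with all its derivatives. A *loop* is a motion with $q(0)=0$; its initial velocity is free. Let $\mathcal L_T$ be the set of loops that vanish for $t\ge T$, and $\mathcal L_\infty$ the set of all loops. The *area* of a loop is the skew-symmetric matrix

$$\Omega(q):=\int_0^\infty q\dot q^\top dt.$$

Its entries are the oriented areas enclosed by the projections of the loop onto the coordinate planes.

**Definition 2.** Let $\mathcal C_T$ be the convex cone generated by the areas of the loops in $\mathcal L_T$, and let $\mathcal V:=\operatorname{span}\mathcal C_\infty$. Set

$$T_\star:=\inf\{T>0:\mathcal C_T=\mathcal V\}\in[0,\infty].\tag{5}$$

The number $\Omega_W(q):=\langle W,\Omega(q)\rangle=\int_0^\infty q^\top W\dot q\,dt$ is the work of the circulatory force $W^\top q$. By separation, $\mathcal C_T\ne\mathcal V$ exactly when $\Omega_W\ge0$ on $\mathcal L_T$ for some nonzero $W\in\mathcal V$. Thus, loops shorter than $T_\star$ share a sense of rotation.

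Under Assumption 1, the Brunovský form [18] provides a *flat output* $z\in\mathbb R^m$. The derivatives $z_j^{(i)}$, $0\le i<\nu_j$, are linear coordinates for $x$, where $\nu_j$ are the controllability indices. Motions correspond bijectively to smooth functions $z$ that lie in $L^2$ with all their derivatives.

### E. Problem formulation

Find the times $T$ at which admissible controllers can make $\eta(T)$ arbitrarily small, and decide when static controllers can make $\alpha$ arbitrarily large.

## III. The minimum settling time

We first reduce the problem to a linear one. We then construct controllers for $T>T_\star$ and prove a lower bound for $T<T_\star$.

### A. Reduction to linear designs

**Definition 3.** A *design* is a pair $(\mathcal A,\mathcal P)$ of square matrices of size $2n+r$ such that:

- **D1.** $\mathcal P=\operatorname{diag}(\Pi,I_r)$, where $\Pi=\operatorname{diag}(\Pi_q,\Pi_v)\succ0$ has $n\times n$ blocks.
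- **D2.** $\mathcal A^\top(\xi,0)=(A^\top\xi,0)$ for all $\xi\in\mathcal Z$.
- **D3.** $\mathcal A$ is Hurwitz and $\mathcal W:=-\mathcal A\mathcal P-\mathcal P\mathcal A^\top\succeq0$.

Condition D2 says that $\dot\chi=\mathcal A\chi$, with $\chi=(x,x_c)$, results from linear feedback. The first block row of $\mathcal A\mathcal P$ is therefore $[0\ \ \Pi_v\ \ 0]$. Hence $\mathcal W=\operatorname{diag}(0_{n\times n},\mathcal W_0)$, and the dynamics read

$$\begin{bmatrix}\ddot q\\ \dot x_c\end{bmatrix}=-\begin{bmatrix}\Pi_v\Pi_q^{-1}q\\0\end{bmatrix}+\mathcal N\begin{bmatrix}\Pi_v^{-1}\dot q\\x_c\end{bmatrix},\qquad \mathcal N+\mathcal N^\top=-\mathcal W_0.\tag{6}$$

The design is *strict* if $\mathcal W_0\succ0$.

**Lemma 1.** Every admissible controller linearizes to a design, with $\frac12|\chi|^2_{\mathcal P^{-1}}$ the quadratic part of $H_d$. Strict controllers give strict designs, and every strict design arises from a strict controller for (1).

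*Proof.* For the first claims, linearize (4) and take $\Pi_q=(\nabla^2U_d)^{-1}$ and $\Pi_v=M^{-1}M_dM^{-1}$ at the origin.

Conversely, apply the linear controller of a strict design to (1), adding the equilibrium input. Write the result as $(\dot p,\dot x_c)=f(q,p,x_c)$. By (6), $f(q,0,0)=(-g,0)$ for a function $g$ of $q$. Put $U_d:=\frac12q^\top\Pi_q^{-1}q$ and $M_d(0):=M(0)\Pi_vM(0)$. In the local coordinates $y:=M^{-1}(q)\nabla U_d(q)$, (6) and Taylor's formula give

$$g_i=(M_d(0)y)_i+\sum_{j,k}g_{ijk}(y)y_jy_k,$$

with smooth $g_{ijk}=g_{ikj}$. Define

$$(M_d)_{ij}:=M_d(0)_{ij}+\sum_k(g_{ijk}+g_{jik}-g_{kij})y_k.$$

This matrix is symmetric, is positive definite near the origin, and satisfies $M_dy=g$. Consequently, $f+(M_dM^{-1}\nabla_qH_d,0)$ vanishes when $(p,x_c)=0$. It thus equals a smooth matrix $\Gamma$ times the vector $(\nabla_pH_d,x_c)$.

By (6), $\Gamma(0)=\operatorname{diag}(M(0),I)\,\mathcal N\operatorname{diag}(M(0),I)$. Splitting $\Gamma=J_2-D_d$ into its skew-symmetric and symmetric parts yields (4), with $D_d\succ0$ near the origin. ∎

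Thus no partial differential equation has to be solved, and we may work with designs. For a design, $\eta(T)$ is the least number such that $e^{\mathcal AT}\mathcal Pe^{\mathcal A^\top T}\preceq\eta(T)\mathcal P$.

Factor $\mathcal W=\sum_j\chi_j(0)\chi_j(0)^\top$, and let $\chi_j(t):=e^{\mathcal At}\chi_j(0)$. Condition D3 alone gives

$$e^{\mathcal AT}\mathcal Pe^{\mathcal A^\top T}=\sum_j\int_T^\infty\chi_j\chi_j^\top dt,\qquad T\ge0.\tag{7}$$

For a design, the position components $q_j$ are loops. Since $\Pi$ is block diagonal, (7) at $T=0$ shows that *their areas sum to zero*. This identity links the mechanical structure to (5).

**Proposition 1.** Under Assumptions 1 and 2, $\mathcal C_\infty=\mathcal V$ and $T_\star<\infty$.

*Proof.* Take a strict design, and let $\mathcal W_x$ be the leading $2n\times2n$ block of $\mathcal W$. Given a loop $q$, set

$$\Pi_\epsilon:=\Pi-\epsilon\int_0^\infty xx^\top dt,\qquad \mathcal W_\epsilon:=\mathcal W_x-\epsilon x(0)x(0)^\top.$$

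For small $\epsilon>0$, we have $\Pi_\epsilon\succ0$ and $\mathcal W_\epsilon=\operatorname{diag}(0,W_v)$ with $W_v\succ0$. For $\xi\in\mathcal Z$, we have $\xi^\top Ax=\xi^\top\dot x$. Hence the quadratic form of $A\Pi_\epsilon+\Pi_\epsilon A^\top+\mathcal W_\epsilon$ vanishes on $\mathcal Z$, and this matrix equals $-BY-Y^\top B^\top$ for some $Y$. Then $A_\epsilon:=A+BY\Pi_\epsilon^{-1}$ satisfies

$$A_\epsilon\Pi_\epsilon+\Pi_\epsilon A_\epsilon^\top=-\mathcal W_\epsilon.$$

An eigenvector of $A_\epsilon^\top$ whose eigenvalue has nonnegative real part must have the form $(\xi_q,0)$. This is impossible, because $A_\epsilon^\top(\xi_q,0)=(0,\xi_q)$. So $A_\epsilon$ is Hurwitz, and (7) produces loops of total area $-\epsilon\Omega(q)$. It follows that $\mathcal C_\infty=\mathcal V$.

Finitely many areas therefore generate $\mathcal V$ as a cone, and this property survives small perturbations within $\mathcal V$. Cutting off the corresponding flat outputs smoothly at a large time gives $T_\star<\infty$. ∎

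### B. Settling after $T_\star$

We need a Hardy space estimate. Related bounds for dissipative matrices appear in [19].

**Lemma 2.** Let $f$ have Laplace transform $\hat f=\pi(s)/\prod_{j=1}^N(s-\lambda_j)$, where $\pi$ is a polynomial of degree less than $N$ and $\operatorname{Re}\lambda_j\le-\alpha$. For $0<\sigma<\alpha$,

$$\|e^{\sigma t}f\|_2\le\Big(\frac{\alpha+\sigma}{\alpha-\sigma}\Big)^N\|f\|_2.$$

Consequently, a design of rate $\alpha$ whose minimal polynomial has degree at most $N$ satisfies

$$\sqrt{\eta(T)}\le e^{-\vartheta\alpha T}\Big(\frac{1+\vartheta}{1-\vartheta}\Big)^N,\qquad0<\vartheta<1.\tag{8}$$

*Proof.* The function $g:=\pi/\prod_j(s+\bar\lambda_j)$ belongs to the Hardy space of the left half-plane, and $|g|=|\hat f|$ on the imaginary axis. Its $L^2$ norm on the line $\operatorname{Re}s=-\sigma$ is at most its norm on the axis. On that line, each factor $|s+\bar\lambda_j|/|s-\lambda_j|$ is at most $(\alpha+\sigma)/(\alpha-\sigma)$. Plancherel's theorem gives the first claim. For (8), apply it to the functions $\xi^\top\chi_j$ in (7), with $\sigma=\vartheta\alpha$. ∎

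**Theorem 1.** Let Assumption 1 hold and let $T>T_\star$. There is a constant $C$ such that, for every $\epsilon\in(0,\frac12)$, some strict controller of order at most $C\log(1/\epsilon)$ achieves $\eta(T)\le\epsilon$.

*Proof.* Fix $T_1\in(T_\star,T)$. Choose loops $q_1,\dots,q_L\in\mathcal L_{T_1}$ whose areas generate $\mathcal V$ as a cone and whose initial velocities span $\mathbb R^n$.

*Step 1: approximation.* Put $\lambda:=2N/T_1$. Let $\mathcal K_N$ be the span of $t^ie^{-\lambda t}$, $0\le i<N$, and let $P_N$ be the orthogonal projection onto it. The complement $\mathcal K_N^\perp$ is the range of the isometry $S_N$ of $L^2(0,\infty)$ with transfer function $((\lambda-s)/(\lambda+s))^N$. On the imaginary axis, this function has modulus one and tends to $e^{-sT_1}$. For $f$ supported in $[0,T_1]$, dominated convergence therefore gives

$$\|f-P_Nf\|_2=\|S_N^*f\|_2\to0.$$

By Lemma 2, $\|e^{2t}P_Nf\|_2$ is bounded for large $N$. The Cauchy–Schwarz inequality then gives $\|e^t(f-P_Nf)\|_2\to0$.

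The operator $\mathcal If:=-\int_t^\infty f$ is bounded in the norm $\|e^tf\|_2$ and preserves $\mathcal K_N$. Given a motion supported in $[0,T_1]$, replace each flat output $z_j$ by $\mathcal I^{\nu_j}P_Nz_j^{(\nu_j)}$. The resulting motions have entries in $\mathcal K_N$, and their states converge to the original state in $H^1$, hence also at $t=0$.

Apply this procedure to the $q_j$ and to $n$ motions with independent initial positions. Subtracting vanishing combinations of the latter restores $q_j(0)=0$. For large $N$, the new loops retain both spanning properties. In particular, $-\sum_j\Omega(q_j)=\sum_jc_j\Omega(q_j)$ with $c_j\ge0$. Rescale $q_j$ by $\sqrt{1+c_j}$, so that the areas sum to zero.

*Step 2: realization.* The matrix $\Pi:=\sum_j\int_0^\infty x_jx_j^\top dt$ is now block diagonal. It is also positive definite. Indeed, suppose that $\xi_q^\top q_j+\xi_v^\top\dot q_j\equiv0$ for all $j$. Evaluation at zero gives $\xi_v=0$, and differentiation then gives $\xi_q=0$.

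Embed $\mathbb R^{2n}$ in the Hilbert space $\mathcal K_N^L$ by $\iota\xi:=(\xi^\top x_j)_{j=1}^L$. Complete the images of the standard basis with an orthonormal basis of their orthogonal complement. The Gram matrix of this basis is $\mathcal P=\operatorname{diag}(\Pi,I_r)$, with $r=LN-2n$.

Let $\mathcal A^\top$ be the matrix of $\partial$ in this basis. Condition D2 holds because $\partial\iota\xi=\iota A^\top\xi$ for $\xi\in\mathcal Z$. Condition D3 holds because $2\langle\partial f,f\rangle=-|f(0)|^2$ and $(\partial+\lambda)^N=0$. By (8),

$$\sqrt{\eta(T)}\le\exp\Big(-N\Big[\frac{2\vartheta T}{T_1}-\log\frac{1+\vartheta}{1-\vartheta}\Big]\Big).$$

Since $T>T_1$, the bracket is positive for a small fixed $\vartheta$. Thus $N=O(\log(1/\epsilon))$ gives $\eta(T)<\epsilon$.

*Step 3: strictness.* Replace $\partial$ by $\partial-\delta P$, where $\delta>0$ and $P$ is the orthogonal projection onto $(\iota\mathcal Z)^\perp$. This preserves D2. The dissipation form becomes $|f(0)|^2+2\delta\|Pf\|_2^2$, which vanishes only for $f=\iota(\xi_q,0)$. The design is therefore strict, and $\eta(T)\le\epsilon$ for small $\delta$. Lemma 1 supplies the controller. ∎

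By Proposition 1 and Theorem 1, a controllable plant satisfies Assumption 2 if and only if $T_\star<\infty$.

### C. No settling before $T_\star$

The lower bound must hold uniformly over all gains and orders, although the area form need not control the whole state. The next lemma isolates the variables that it does control.

**Lemma 3.** Let Assumptions 1 and 2 hold and let $0<T<T_\star$. There exist a matrix $F\ne0$, a symmetric matrix $Q$, constants $c,\Lambda>0$, and a subvector $y$ of $\zeta:=Fx$ with the following properties. Along every motion, $\dot y$ is a fixed subvector of $\zeta$, and

$$\int_0^\infty\zeta^\top Q\zeta\,dt\ge c\|\zeta\|_2^2-\Lambda\int_T^\infty|y|^2dt.\tag{9}$$

Moreover, every design satisfies

$$\langle Q,F\Pi F^\top\rangle\le0.\tag{10}$$

*Proof.* Fix $T'\in(T,T_\star)$ and a nonzero $W\in\mathcal V$ with $\Omega_W\ge0$ on $\mathcal L_{T'}$. Write $q^\top W\dot q=x^\top\hat Wx$ with $\hat W$ symmetric. Write also $x=\Xi(\partial)z$, where column $j$ of $\Xi$ has degree $\nu_j-1$. The symbol of $\Omega_W$ is

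$$\Psi(s):=\Xi(-s)^\top\hat W\Xi(s).$$

By integration by parts, integrals of quadratic differential forms with equal symbols differ by a quadratic form in finitely many derivatives at $t=0$; see [14]. If $\Psi$ were zero, cutting off $z$ would not change $\Omega_W$. Then $\Omega_W\ge0$ on all loops, contrary to Proposition 1. Hence $\Psi\ne0$.

*Step 1: an adapted flat output.* For $v,v'\in\mathbb R[s]^m$, put $[v,v']:=v(-s)^\top\Psi(s)v'(s)$. Test $\Omega_W\ge0$ on $z=v(\partial)\phi(\lambda t)$, with $\phi\in C_c^\infty(0,T')$ and $\lambda\to\infty$. This shows that the even polynomial $[v,v](i\omega)$ is nonnegative for large $\omega$. Denote its degree by $2d(v)$, with $d(v)=-\infty$ if it vanishes.

Apply this nonnegativity to $[v',v']v-[v',v]v'$. If $[v',v']=0$, apply it instead to $v-(-s^2)^j[v',v]v'$ with $j$ large. In both cases, we obtain $|[v,v']|^2\le[v,v][v',v']$ at $s=i\omega$ for large $\omega$. Hence

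$$\deg[v,v']\le d(v)+d(v').$$

The kernel of $\Psi$ is a direct summand of $\mathbb R[s]^m$, since the quotient is torsion-free. Complete a basis $v_{k+1},\dots,v_m$ of the kernel by vectors $v_1,\dots,v_k$, chosen so that the sum of the nonnegative integers $d_i:=d(v_i)$, $i\le k$, is minimal. Here $k\ge1$. For a real symmetric $k\times k$ matrix $C$,

$$[v_i,v_j]=C_{ij}(-s)^{d_i}s^{d_j}+\text{terms of lower degree}.$$

We claim that $C\succ0$. Given a nonzero $a\in\mathbb R^k$, let $d:=\max\{d_i:a_i\ne0\}$ and $v:=\sum_{a_i\neq0}a_is^{d-d_i}v_i$. The coefficient of $\omega^{2d}$ in $[v,v](i\omega)$ is $a^\top Ca$, and there are no higher powers. So $a^\top Ca\ge0$. If it vanished, then $d(v)<d$, and $v$ could replace a basis vector with $a_i\ne0$ and $d_i=d$. This contradicts minimality and proves the claim.

It follows that $d(\sum_i\pi_iv_i)=\max_{i\le k}(\deg\pi_i+d_i)$ for all polynomials $\pi_i$. Expand the standard basis as $e_j=\sum_iV_{ij}v_i$. Then $\deg V_{ij}+d_i\le d(e_j)\le\nu_j-1$ for $i\le k$. The matrix $V$ is unimodular, so $w:=V(\partial)z$ also parametrizes the motions freely. Define

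$$y:=(w_i^{(j)})_{i\le k,\ j<d_i},\qquad h:=(w_i^{(d_i)})_{i\le k},\qquad\zeta:=(y,h).$$

The degree bound gives $\zeta=Fx$ for a constant matrix $F\ne0$.

*Step 2: boundary terms.* Distributing the derivatives in each monomial of $[v_i,v_j]$, we obtain

$$\Omega_W(q)=\int_0^\infty\zeta^\top Q_0\zeta\,dt+g(\mathsf j).$$

Here $\zeta^\top Q_0\zeta$ equals $h^\top Ch$ plus terms with a factor from $y$. The function $g$ is a quadratic form in a finite jet $\mathsf j$ of $w$ at zero, taken long enough to determine $q(0)$ and $y(0)$.

Let $\mathcal J$ be the space of jets with $q(0)=0$, and $\mathcal Y$ the space of their values $y(0)$. Let $\mathcal H$ consist of the tuples $(w_1,\dots,w_k)\in\prod_iH^{d_i}(0,\infty)$ that vanish after $T'$ and satisfy $y(0)\in\mathcal Y$.

Take an element of $\mathcal H$ and a jet $\mathsf j\in\mathcal J$ with the same $y(0)$. Choose a smooth $w^0$ with this jet, supported in $[0,T')$. For $i\le k$, the difference $w_i-w_i^0$ is an $H^{d_i}$ limit of functions in $C_c^\infty(0,T')$. Approximation by loops in $\mathcal L_{T'}$ therefore gives $\int_0^\infty\zeta^\top Q_0\zeta\,dt+g(\mathsf j)\ge0$.

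Consequently, the infimum of $g$ over the jets in $\mathcal J$ with given $y(0)$ is finite. It is thus a quadratic form $g_0$ on $\mathcal Y$. Extend $g_0$ to a quadratic form in all of $y(0)$, and set

$$b(w):=\int_0^\infty\zeta^\top Q_0\zeta\,dt+g_0(y(0)).$$

Then $b\ge0$ on $\mathcal H$, and $b\le\Omega_W$ on all loops.

*Step 3: coercivity.* We show that, for some $c,\Lambda>0$ and all $w\in\prod_{i\le k}H^{d_i}(0,\infty)$,

$$b(w)+\Lambda\operatorname{dist}(y(0),\mathcal Y)^2+\Lambda\int_T^\infty|y|^2dt\ge c\|\zeta\|_2^2.\tag{11}$$

Otherwise, there are $w^N$ with $\|\zeta^N\|_2=1$ that violate (11) for $\Lambda=N$ and $c=1/N$. Since $b$ is a bounded form, the distance and the tail integral tend to zero, and $\limsup b(w^N)\le0$.

Pass to a weak limit $w$. Compact embedding on $[0,T]$ and the vanishing tails give $y^N\to y$ in $L^2$. Moreover, $y^N(0)\to y(0)\in\mathcal Y$, and $y=0$ after $T$. All terms of $b(w^N)$ converge, except possibly the positive term in $h^N$. Hence $b(w)\le\liminf b(w^N)\le0$.

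The truncation $\tilde w$ of $w$ to $[0,T]$ belongs to $\mathcal H$, and

$$b(w)=b(\tilde w)+\int_T^\infty h^\top Ch\,dt.$$

Both terms are nonnegative, so $w=\tilde w$ and $b(w)=0$. Now $b(w^N)\to b(w)$ forces $h^N\to h$ strongly. Thus $\|\zeta\|_2=1$.

On the other hand, $w$ minimizes $b$ on $\mathcal H$. It therefore solves $\Psi_0(\partial)w=0$ on $(0,T')$, where $\Psi_0:=([v_i,v_j])_{i,j\le k}$. Since $C\succ0$, the polynomial $\det\Psi_0$ is nonzero, and $w$ is analytic on $(0,T')$. As $w$ vanishes after $T$, it is zero. This contradiction proves (11).

Finally, every quadratic boundary term has the form $y(0)^\top Sy(0)=-2\int_0^\infty y^\top S\dot y\,dt$ with $S$ symmetric. The first two terms of (11) thus sum to $\int_0^\infty\zeta^\top Q\zeta\,dt$ for some $Q$, which proves (9). On a loop, this sum equals $b$ and is at most $\Omega_W$. Adding over the loops in (7) gives (10). ∎

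**Theorem 2.** Let Assumptions 1 and 2 hold and let $0<T<T_\star$. There is $c_T>0$ such that every admissible controller, of any order, satisfies

$$\eta(T)\ge c_T\qquad\text{and}\qquad\theta(T)\ge c_T.$$

*Proof.* Put $\Sigma:=F\Pi F^\top$, whose trace is positive. Sum (9) over the trajectories in (7) and use (10). This gives

$$0\ge c\operatorname{tr}\Sigma-\Lambda\eta(T)\operatorname{tr}\Sigma,$$

so $\eta(T)\ge c/\Lambda$.

For the second bound, change the coordinates of $x$ so that $\mathcal P=I$, and regard $F$ as acting on $\chi$. Let $E$ be the projection onto the plant coordinates, so that $F=FE$ and $\Sigma=FF^\top$. Define

$$\mathcal O:=\int_T^\infty e^{\mathcal A^\top t}Ee^{\mathcal At}dt,\qquad\delta:=\theta(T)^{1/5},\qquad\mathcal P':=(I+\delta^{-3}\mathcal O)^{-1}.$$

Here $\delta>0$ because the trajectories are analytic, and $\|E\mathcal OE\|=\delta^5$. From $0\preceq I-\mathcal P'\preceq\delta^{-3}\mathcal O$, the matrix $\Sigma':=F\mathcal P'F^\top$ satisfies $0\preceq\Sigma-\Sigma'\preceq\delta^2\Sigma$.

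Since $\mathcal A^\top\mathcal O+\mathcal O\mathcal A\preceq0$, the pair $(\mathcal A,\mathcal P')$ satisfies D3 and has a representation (7). Summing (9) over its trajectories, and using (10), we get

$$\|Q\|\delta^2\operatorname{tr}\Sigma\ge\langle Q,\Sigma'\rangle\ge c(1-\delta^2)\operatorname{tr}\Sigma-\Lambda\sum_f|e^{\mathcal A^\top T}f|_{\mathcal P'}^2,$$

where $f^\top$ runs over the rows of $F$ that define $y$.

Let $\bar f$ be the mean of $e^{\mathcal A^\top t}f$ over $[T,T+\delta]$. The semigroup is contractive, so $|e^{\mathcal A^\top T}f-\bar f|\le\delta|\mathcal A^\top f|$. The Cauchy–Schwarz inequality gives

$$\bar f\bar f^\top\preceq\delta^{-1}|f|^2\mathcal O\preceq\delta^2|f|^2(\mathcal P')^{-1},$$

that is, $|\bar f|_{\mathcal P'}\le\delta|f|$. The vectors $f^\top\mathcal A$ are the rows of $F$ that define $\dot y$. The last sum is therefore at most $4\delta^2\operatorname{tr}\Sigma$. We conclude that $\delta^2\ge c/(\|Q\|+c+4\Lambda)$. ∎

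Theorems 1 and 2 identify $T_\star$ as the settling threshold. They also determine how the best rate grows with the order.

**Corollary 1.** Let Assumptions 1 and 2 hold, and suppose that $T_\star>0$. The supremum $\alpha_r$ of the rates of admissible controllers of order $r$ is finite for every $r$, and

$$0<\liminf_{r\to\infty}\frac{\alpha_r}{r}\le\limsup_{r\to\infty}\frac{\alpha_r}{r}\le\frac2{T_\star}.$$

*Proof.* For $0<T<T_\star$, Theorem 2 and (8) give

$$\vartheta T\alpha_r\le(2n+r)\log\frac{1+\vartheta}{1-\vartheta}-\tfrac12\log c_T.$$

Divide by $r$ and let $r\to\infty$. Then let $\vartheta\to0$ and $T\to T_\star$. For the lower bound, the designs in Theorem 1 have order $LN-2n$ and rate arbitrarily close to $2N/T_1$. Intermediate orders are obtained by appending fast decoupled states. ∎

## IV. On the rate of static controllers

We now return to the class tuned in [1]. For $\Pi=\operatorname{diag}(\Pi_q,\Pi_v)\succ0$ and $\kappa>0$, consider the linear matrix inequalities

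$$\xi^\top A\Pi\xi\le0\qquad\text{for all }\xi\in\mathcal Z,\tag{12}$$

$$\xi^\top A\Pi A^\top\xi\ge\kappa^2\xi^\top\Pi\xi\qquad\text{for all }\xi\in\mathcal Z.\tag{13}$$

Let $\mathcal S_\kappa$ be the set of solutions for which (12) is strict whenever $\xi=(\xi_q,\xi_v)$ has $\xi_v\ne0$. By (3), condition (12) is equivalent to

$$X:=\Pi_qR_0^\top=\Pi_vR_2^\top,\qquad R_1X+X^\top R_1^\top\succeq0.\tag{14}$$

These are the linearized potential matching equation and the dissipation condition of [8]. Every design satisfies them.

A design with $\eta(T)\le\frac14$ also satisfies (13), with $\kappa=1/(2T)$. Indeed, in the operator norm induced by $|\cdot|_{\mathcal P}$, we have $\|\mathcal A^{-\top}\|\le\int_0^\infty\|e^{\mathcal A^\top t}\|dt\le2T$.

**Theorem 3.** Under Assumption 1, the following are equivalent.

(a) $T_\star=0$.

(b) $\mathcal S_\kappa\ne\emptyset$ for every $\kappa>0$.

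(c) Strict static controllers achieve arbitrarily high rates.

*Proof.* Theorem 1 and the preceding observation give (a)⇒(b). Corollary 1 gives (c)⇒(a). We prove (b)⇒(c).

*Step 1: a metric that is nearly diagonal in a fixed basis.* The sets $\mathcal S_\kappa$ form a decreasing semialgebraic family of convex cones. Choose $\Pi(\kappa)\in\mathcal S_\kappa$ semialgebraically. A semialgebraic function of $\kappa$ is eventually zero or asymptotic to a nonzero multiple of a power of $\kappa$ [20]. Thus, for $\xi\ne0$,

$$\xi^\top\Pi(\kappa)\xi\sim c_\xi\kappa^{2\rho(\xi)},\qquad c_\xi>0.$$

The sublevel sets of $\rho$, with zero added, form a flag of subspaces. Choose a basis in which these subspaces and $\mathcal Z$ are coordinate subspaces. Let $\Delta$ be the diagonal matrix of the exponents $\rho$ of the basis vectors.

In this basis, $\kappa^{-\Delta}\Pi(\kappa)\kappa^{-\Delta}$ is bounded and semialgebraic. It therefore tends to some $\Pi_\infty\succeq0$, which is positive definite on each eigenspace of $\Delta$. Put $\bar\Pi:=\sum_{j=0}^{2n-1}\Pi(2^j\kappa)\in\mathcal S_\kappa$. Then

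$$\kappa^{-\Delta}\bar\Pi\kappa^{-\Delta}\to\sum_{j=0}^{2n-1}2^{j\Delta}\Pi_\infty2^{j\Delta}.$$

This limit is positive definite. Indeed, if $\Pi_\infty2^{j\Delta}\xi=0$ for all $j$, invertibility of the Vandermonde matrix puts every $\Delta$-eigencomponent of $\xi$ in $\ker\Pi_\infty$, so $\xi=0$. Hence $|\xi|_{\bar\Pi}$ and $|\kappa^\Delta\xi|$ are equivalent norms, uniformly for large $\kappa$.

*Step 2: a uniform Hautus inequality.* Consider $A^\top-s$ as a map on the complexification of $\mathcal Z$, in the coordinates $\kappa^\Delta\xi$. Each of its minors is a power of $\kappa$ times a fixed polynomial in $s$. For $|s|\ge s_0$, with $s_0$ independent of $\kappa$, replacing $s$ by $|s|$ changes the modulus of each minor by a factor of at most two.

Up to dimensional constants, the least singular value is the largest modulus of a maximal minor divided by the largest modulus of a minor of the next size. The least singular values at $s$ and at $|s|$ are therefore comparable. By (12), $|(A^\top-|s|)\xi|_{\bar\Pi}\ge|s|\,|\xi|_{\bar\Pi}$. For $|s|\le\kappa/2$, (13) gives $|(A^\top-s)\xi|_{\bar\Pi}\ge\frac\kappa2|\xi|_{\bar\Pi}$. Hence there is $c>0$ such that, for all large $\kappa$,

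$$|(A^\top-s)\xi|_{\bar\Pi}\ge c(\kappa+|s|)|\xi|_{\bar\Pi},\qquad s\in\mathbb C,\ \xi\in\mathcal Z+i\mathcal Z.\tag{15}$$

*Step 3: the feedback.* Let $\mathcal Z'$ be the $\bar\Pi$-orthogonal complement of $(A^\top-\kappa)\mathcal Z$. By (12), $\mathbb R^{2n}=\mathcal Z\oplus\mathcal Z'$. For $\xi=\xi_1+\xi_2$ in this decomposition, define

$$\mathcal A^\top\xi:=A^\top\xi_1-\kappa\xi_2.$$

Condition D2 holds, and orthogonality gives

$$\operatorname{Re}\langle\mathcal A^\top\xi,\xi\rangle_{\bar\Pi}=\operatorname{Re}\langle A^\top\xi_1,\xi_1\rangle_{\bar\Pi}-\kappa|\xi_2|_{\bar\Pi}^2.$$

This form is nonpositive and vanishes only on the vectors $(\xi_q,0)$.

If $\mathcal A^\top\xi=s\xi$ with $\xi\ne0$, then $(A^\top-s)\xi_1=(s+\kappa)\xi_2$. By (15), $|\xi_2|_{\bar\Pi}\ge c|\xi_1|_{\bar\Pi}$, and therefore

$$-\operatorname{Re}s\ge\kappa\,\frac{c^2}{(1+c)^2}.$$

Thus $(\mathcal A,\bar\Pi)$ is a strict static design whose rate tends to infinity with $\kappa$. Lemma 1 completes the proof. ∎

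**Remark 1.** The gain margin of [1] cannot exceed the rate, as a disturbance proportional to the state shows. When $0<T_\star<\infty$, this margin is therefore also bounded over all static controllers.

## V. On actuation and vanishing friction

Consider the following conditions, where $(\lambda,\mu)$ ranges over $\mathbb C^2\setminus\{0\}$:

$$\textbf{G1: }\operatorname{rank}\begin{bmatrix}R_1\\ \lambda R_2+\mu R_0\end{bmatrix}=2\ell,\qquad
\textbf{G2: }\operatorname{rank}\begin{bmatrix}R_2\\R_1\end{bmatrix}=n,\qquad
\textbf{G3: }\operatorname{rank}\begin{bmatrix}R_2\\ \lambda R_1+\mu R_0\end{bmatrix}=n.$$

A property is *generic* if it holds outside a proper algebraic subset of the space of symmetric triples $(M(0),D(0,0),\nabla^2U(0))$.

**Theorem 4.**

(i) Assumption 1 and G1 imply $T_\star=0$.

(ii) Assumption 1 and G2 imply $T_\star>0$.

(iii) Under G3, there is $T_0>0$ with the following property. For every $\delta>0$, every admissible controller for the plant with damping $\delta D$ satisfies
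$$\eta(T_0)>\tfrac14,\qquad\alpha\le3(2n+r)/T_0.$$
In particular, $T_\star\ge T_0$ whenever that plant satisfies Assumption 1.

(iv) Assumption 1 is generic. So are G1 if $2m>n$, G2 if $2m\le n$, and G3 if $2m<n$.

*Proof.* (i) By G1, the vectors $a:=R_2q$ and $b:=R_1q$ extend to coordinates $(a,b,w)$. Equation (2) becomes

$$\ddot a+\dot b+F_2a+F_1b+F_0w=0.$$

Condition G1 also gives the Hautus test for $(F_2,F_0)$. Hence $(F_2+2\alpha F_1,F_0)$ is controllable for all but finitely many $\alpha>0$. For such an $\alpha$, choose $\Phi$ with $F_2+2\alpha F_1+F_0\Phi=V\Lambda V^{-1}$, where $V$ is real and $\Lambda\succ\alpha^2I$ is diagonal.

In the coordinates $\tilde a:=V^{-1}a$ and $e:=(b-2\alpha a,\ w-\Phi a)\in\mathbb R^m$, the plant is the first equation below, for some matrices $E_0,E_1$. Feedback imposes the second:

$$\begin{aligned}
\ddot{\tilde a}+2\alpha\dot{\tilde a}+\Lambda\tilde a+E_1\dot e+E_0e&=0,\\
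\rho(\ddot e+2\alpha\dot e+\alpha^2e)-E_1^\top\dot{\tilde a}+E_0^\top\tilde a&=0.
\end{aligned}$$

For large $\rho$, the inertia, the stiffness and the symmetric part of the damping are positive definite. This is a strict static design, and its rate tends to $\alpha$ as $\rho\to\infty$. Theorem 3 gives $T_\star=0$.

(ii) Insert $\xi=(\xi_q,0)$ and $\xi=(R_1^\top w,R_2^\top w)$ in (13). By (3),

$$\Pi_v\succeq\kappa^2\Pi_q,\qquad R_0\Pi_qR_0^\top\succeq\kappa^2\big(R_1\Pi_qR_1^\top+R_2\Pi_vR_2^\top\big).\tag{16}$$

Taking traces yields

$$\langle R_0^\top R_0-\kappa^2R_1^\top R_1-\kappa^4R_2^\top R_2,\ \Pi_q\rangle\ge0.$$

Under G2, this is impossible for large $\kappa$. Theorem 3 gives $T_\star>0$.

(iii) Suppose that no $T_0$ gives the bound on $\eta$. Then there are designs, for dampings $\delta_jD$, that satisfy (13) with $\kappa_j\to\infty$. Condition (14) is unchanged when $R_1$ is multiplied by a positive number. Together with (16), it gives matrices $X_j$ with

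$$R_0X_j\succeq\kappa_j^2R_2X_j\succ0,\qquad R_1X_j+X_j^\top R_1^\top\succeq0.$$

Normalize the $X_j$ and pass to a limit $X\ne0$. Then $R_2X=0$, and both $R_0X$ and $R_1X$ have positive semidefinite symmetric parts.

By G3, the maps $R_0$ and $R_1$ are injective on $\mathcal U:=\operatorname{im}X\subset\ker R_2$. Hence $\ker R_0X=\ker R_1X=\ker X$. The range of a matrix with positive semidefinite symmetric part is the orthogonal complement of its kernel, so $R_0\mathcal U=R_1\mathcal U$. A complex eigenvector of $(R_1|_{\mathcal U})^{-1}R_0|_{\mathcal U}$ now contradicts G3.

The bound on $\alpha$ follows from (8) with $\vartheta=\frac12$. The bound on $T_\star$ follows from Theorem 1.

(iv) By projective elimination, each condition fails on an algebraic set. One symmetric triple satisfying it therefore suffices. Take $M=I$ throughout.

- For Assumption 1, take $D=0$ and an irreducible tridiagonal stiffness matrix.
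- For G1, take $R_1=[0\ \ I_\ell\ \ 0]$ and $R_0=[\operatorname{diag}(1,\dots,\ell)\ \ 0\ \ \mathbf 1]$. The blocks have widths $\ell,\ell,m-\ell$, and all entries of $\mathbf 1$ equal one.
- For G2, take $R_1e_{\ell+j}=e_j$ for $1\le j\le m$. For G3, take in addition $R_0e_{\ell+j}=e_{j+1}$. The remaining columns are zero.

These rows extend to symmetric matrices, since their leading $\ell\times\ell$ blocks are symmetric. ∎

**Remark 2.** Part (iii) describes a discontinuity at $\delta=0$. A controllable frictionless linear plant has a static design, obtained by assigning distinct positive stiffness eigenvalues and injecting damping; compare [21]. A linear change of $q$ reduces its unactuated equations to chains $\ddot q_i=q_{i+1}$. These chains are invariant under a time scaling combined with a diagonal scaling of $q$, so one design yields designs of every rate. Under G3, arbitrarily weak friction removes this freedom.

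## VI. Case studies

### A. Systems with two degrees of freedom

For $n=2$, the area has one independent entry. Thus $T_\star$ is the infimum of the durations for which loops of both orientations exist.

**Theorem 5.** Let $n=2$ and $m=1$, and let $R_2$ and $R_0$ be linearly independent. Write $R_1=\gamma R_2+\beta R_0$ and assume that $\beta\gamma<1$. For $\beta\ne0$, put $\omega:=\sqrt{|\gamma/\beta|}$. Then Assumption 1 holds, and

$$T_\star=\begin{cases}
0,&\beta=0,\ \gamma>0,\\
\frac2\omega\operatorname{artanh}(\beta\omega),&\beta>0,\ \gamma>0,\\
2\beta,&\beta>0,\ \gamma=0,\\
\frac2\omega\arctan(\beta\omega),&\beta>0,\ \gamma<0,\\
\frac2\omega\big(\pi-\arctan(|\beta|\omega)\big),&\beta<0,\ \gamma>0,\\
\infty,&\beta\le0,\ \gamma\le0.
\end{cases}$$

*Proof.* With $a:=R_2q$ and $c:=R_0q$, equation (2) reads $\ddot a+\gamma\dot a+\beta\dot c+c=0$. The polynomials $s^2+\gamma s$ and $1+\beta s$ are coprime. Hence the plant is controllable, and its motions are $a=z+\beta\dot z$, $c=-\ddot z-\gamma\dot z$.

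In the last case, (14) gives $R_1X=\gamma R_2\Pi_vR_2^\top+\beta R_0\Pi_qR_0^\top\le0$. No design is strict, so $T_\star=\infty$.

In the other cases, put $v:=\dot z$. The area of a loop in $\mathcal L_T$ is a fixed nonzero multiple of

$$I(v):=-\int_0^Tc\dot a\,dt=\int_0^T(\beta\dot v^2+\gamma v^2)\,dt-\frac{1+\beta\gamma}{2}v(0)^2.$$

The condition $q(0)=0$ reads $\int_0^Tv=\beta v(0)$ and $\dot v(0)=-\gamma v(0)$. The derivative at zero can be altered at arbitrarily small cost in $H^1$. These loops are therefore dense in

$$\mathcal H_T:=\Big\{v\in H^1(0,T):\ v(T)=0,\ \int_0^Tv=\beta v(0)\Big\}.$$

If $\beta=0$ and $\gamma>0$, the form $I$ takes both signs for every $T$, since $v(0)$ is not controlled by $\|v\|_2$.

Now let $\beta\ne0$, and let $\tau$ be the claimed value of $T_\star$. Let $v_0$ solve $\beta\ddot v_0=\gamma v_0$ with $v_0(0)=1$ and $v_0(\tau)=0$. It is a multiple of $\sinh\omega(\tau-t)$, $\tau-t$ or $\sin\omega(\tau-t)$. Direct evaluation and the double-angle formulas give

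$$\int_0^\tau v_0=\beta,\qquad-\beta\dot v_0(0)=\frac{1+\beta\gamma}{2}.$$

Thus $v_0\in\mathcal H_\tau$ and $I(v_0)=0$. For $v\in\mathcal H_\tau$, the function $\phi:=v-v(0)v_0$ has zero mean and vanishes at both ends. Integration by parts yields

$$I(v)/\beta=\int_0^\tau\big(\dot\phi^2+(\gamma/\beta)\phi^2\big)dt\ge0.$$

When $\gamma/\beta<0$, the last step uses Wirtinger's inequality and $\omega\tau<2\pi$. Hence $T_\star\ge\tau$.

For $T>\tau$, the form $I/\beta$ is positive on rapidly oscillating functions. If it were nonnegative on $\mathcal H_T$, the extension of $v_0$ by zero would minimize it. That extension would solve $\beta\ddot v-\gamma v=\text{const}$ on $(0,T)$, which is impossible since $\dot v_0(\tau)\ne0$. Both signs therefore occur, and $T_\star=\tau$. ∎

### B. A mass sliding on a suspended beam

A point mass $m_b$ slides with viscous friction $d>0$ along a beam that hangs at distance $h>0$ below a motorized pivot. Let $q_1$ be the position of the mass, $q_2$ the angle of the beam, and $g$ the gravitational acceleration. Equation (2) is

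$$m_b(\ddot q_1+h\ddot q_2)+d\dot q_1+m_bgq_2=0.$$

Here $\gamma=d/m_b$ and $\beta=-dh/(m_bg)$. By Theorem 5,

$$T_\star=2\sqrt{\frac hg}\left(\pi-\arctan\Big(\frac d{m_b}\sqrt{\frac hg}\Big)\right).$$

As $d\to0$, this time increases to $2\pi\sqrt{h/g}$, the period of a pendulum of length $h$. For $h=0.25$ m and light friction, the threshold is about one second, regardless of the available torque.

### C. A manipulator with flexible joints

The underactuated manipulator of [1] has link coordinates $q_l$ and motor coordinates $q_m$. Its equation (2) is

$$M_l\ddot q_l+D_u\dot q_l+K_s(q_l-q_m)=0,$$

with $M_l,D_u,K_s\succ0$. For $\lambda>0$, define $e$ by $K_s(q_l-q_m)=\lambda^2M_l(q_l+e)$, and use the inputs to impose

$$M_l(\ddot e+\lambda\dot e+2\lambda^2e+\lambda^2q_l)=0.$$

This is a strict static design. As $\lambda\to\infty$, its poles divided by $\lambda$ tend to the roots of the Hurwitz polynomial $s^4+s^3+3s^2+s+1$. Hence $T_\star=0$. For this model, the gain restriction met in [1] does not limit the rates available to the class as a whole.

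## VII. Concluding remarks and future work

A closed loop with mechanical structure has impulse responses whose oriented areas cancel. Friction can force all short loops of the plant to turn in the same sense, and cancellation then takes a minimum time. Under Assumptions 1 and 2, this time is exactly the local settling threshold of the class. Gyroscopic forces, kinetic energy shaping and dynamic damping injection cannot shorten it.

The constructions give no lower bound on the region of attraction and no upper bound on the control effort. It remains open how the threshold changes when these are prescribed. The exact value of the best static rate for $0<T_\star<\infty$ is also open.
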